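# A Short Proof of the Characterization of Structure-preserving Securities

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker using the *logarithmic market scoring rule (LMSR)* can store the prices of a combinatorial prediction market in a Bayesian network, provided that trades preserve the network's structure. Pennock and Xia [14] determined which securities have this property when the network is *decomposable*, and showed that prices can then be updated in polynomial time. Their proof passes through opinion pools, Markov properties, and an earlier algorithm for aggregating beliefs. We prove their whole theorem from the definitions by a short backward induction, which multiplies each probability table by one explicit factor. The argument uses no conditional independence, no factorization theorem, and no inference subroutine, and it allows zero probabilities. We also obtain the price of the traded security and extend the characterization to arbitrary networks.

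## 1 Introduction

A security in a prediction market pays \$1 if a specified event occurs, so its price can be read as a probability. Under Hanson's LMSR [9], prices form a distribution over outcomes. A trade multiplies the probabilities of the outcomes in the traded event by a common factor, and the distribution is then renormalized. When outcomes are valuations of many variables, computing these prices is #P-hard [5].

Chen, Goel, and Pennock [6] avoided this difficulty for tournaments. They stored the prices in a tree-shaped Bayesian network and found two kinds of bets after which the same tree still represents the prices. Pennock and Xia [14, Theorem 2] then identified all such *structure-preserving* securities for every decomposable network. Sun et al. [15] later handled trades within a single clique by the junction tree algorithm (see also Laskey et al. [10]). Clique trades do not exhaust the structure-preserving securities, and we know of no later proof of the full theorem.

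The proof in [14] has several layers. A security $F$ is encoded as a distribution $\Pr_F\propto e^F$, a trade is identified with a logarithmic opinion pool, and the pool is shown to preserve local Markov properties. These properties must then be turned back into a factorization, which for positive distributions is a form of the Hammersley–Clifford theorem [1, 2, 11]. Finally, the new tables are obtained from an algorithm of Pennock and Wellman [13]. That algorithm calls Bayesian network inference and needs the tables of $\Pr_F$ as input.

A shorter proof can be assembled from known tools in two stages. First, write $F$ as a sum of functions of cliques, by Möbius inversion [11] or by telescoping against a reference outcome [3, 4]. Second, absorb the exponentials of these terms into the tables and renormalize from the bottom up, passing each normalizing factor to a table that can hold it [8, 16].

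**Our contribution.** We show that neither the decomposition of $F$ nor the passing of factors is needed. We average the variables out of $e^{\Delta F}$ one at a time, where $\Delta$ measures the size of the trade. The hypothesis on $F$ implies that an averaging step only divides by a function of one variable and its parents. Such a division preserves the hypothesis, so the step can be repeated. The divisors are exactly the factors by which the tables change.

The formulas we use are classical. The averaging is variable elimination [7], and the new tables are Doob's $h$-transform of the old ones (see [12] for its use on trees). One-variable ratios go back to Brook [4] and Besag [1]. Working backward and dividing out what has already been computed is also the plan of [13]. Our addition is the observation that the hypothesis on $F$ is itself an invariant of the elimination.

The proof consists of Lemma 1 and Theorem 1. Section 5 is a supplement on which it does not rely.

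## 2 Preliminaries

### 2.1 LMSR-based Combinatorial Markets

There are $n$ variables $X_1,\ldots,X_n$, where $X_k$ has a finite domain $\Omega_k$ with at least two values. The set of outcomes is $\Omega=\Omega_1\times\cdots\times\Omega_n$. For $x\in\Omega$, we write $x^{k\leftarrow i}$ for $x$ with its $k$th coordinate replaced by $i$.

A function $f$ on $\Omega$ *depends only on* a set $W$ of variables if it takes equal values at outcomes that agree on $W$. The variable $X_k$ is *pivotal* in $f$ if $f(x^{k\leftarrow i})\ne f(x)$ for some $x$ and $i$. Changing one coordinate at a time shows that $f$ depends only on $W$ exactly when $W$ contains all its pivotal variables. In particular, if $f$ depends only on $W$ and also only on $W'$, then it depends only on $W\cap W'$.

A *security* is a logical formula, viewed as a function $F:\Omega\to\{0,1\}$. Let $b>0$ be the liquidity parameter and $q(x)$ the number of outstanding shares of outcome $x$. The LMSR has cost function $b\log\sum_x e^{q(x)/b}$ and prices $\Pr(x)\propto e^{q(x)/b}$. A purchase of $\Delta b$ shares of $F$, with $\Delta\in\mathbb R$, adds $\Delta bF$ to $q$. It therefore costs $b\log Z$ and produces the prices

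$$\overline{\Pr}(x)=\frac{\Pr(x)\,e^{\Delta F(x)}}{Z},\qquad\text{where } Z=\sum_{y}\Pr(y)\,e^{\Delta F(y)}. \tag{1}$$

We use (1) also when $\Pr$ has zeros, as it does in the tournament markets of [6].

### 2.2 Bayesian Networks and Structure-preserving Securities

Let $G$ be a directed acyclic graph (DAG) on the variables, numbered so that parents precede children. The *family* $\mathbf{Fa}(X_k)$ consists of $X_k$ and its parents. A *conditional probability table (CPT)* for $X_k$ is a function $p_k:\Omega\to[0,1]$ that depends only on $\mathbf{Fa}(X_k)$ and satisfies $\sum_i p_k(x^{k\leftarrow i})=1$ for all $x$. It is stored with one entry for each valuation of the family. Any product $p_1\cdots p_n$ of CPTs is a distribution, as one sees by summing out $X_n,\ldots,X_1$. Distributions of this form are called *$G$-compatible*.

Let $N_k$ be the union of the families that contain $X_k$, so that $N_k\setminus\{X_k\}$ is the *Markov blanket* of $X_k$. The DAG is *decomposable* if any two parents of a common child are adjacent. In that case every member of the blanket is a parent or a child of $X_k$, and hence

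$$N_k\cap\{X_1,\ldots,X_k\}=\mathbf{Fa}(X_k). \tag{2}$$

The next two notions are those of [14].

**Definition 1** *A security $F$ is* structure preserving *for $G$ if the distribution $\overline{\Pr}$ in (1) is $G$-compatible for every $G$-compatible $\Pr$ and every $\Delta\in\mathbb R$.*

**Definition 2** *Given $k$, write an outcome as $(i,v,u)$, listing the value of $X_k$, the valuation of its Markov blanket, and the valuation of the remaining variables. A security $F$ is* compatible *with $G$ if, for all $k,i_1,i_2,v,u,w$,*

$$F(i_1,v,u)\ne F(i_2,v,u)\ \Longrightarrow\ F(i_1,v,u)=F(i_1,v,w).$$

## 3 Local Functions

In this section we restate compatibility in a form that makes sense for any positive function.

**Definition 3** *A function $h:\Omega\to(0,\infty)$ is* local *if, for every $k$ and every $i\in\Omega_k$, the ratio $h(x^{k\leftarrow i})/h(x)$ depends only on $N_k$.*

**Lemma 1**

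*(a) Products, quotients, and real powers of local functions are local.*

*(b) A positive function that depends only on one family is local.*

*(c) A security $F$ is compatible with $G$ if and only if $e^F$ is local.*

**Proof:** (a) The ratios in Definition 3 undergo the same operations as the functions.

(b) If the family contains $X_k$, then it lies in $N_k$. If it does not, then the ratio equals $1$.

(c) Locality of $e^F$ says that each difference $d(u)=F(i_1,v,u)-F(i_2,v,u)$ is constant in $u$. If $d$ is a nonzero constant, its sign determines $F(i_1,v,u)\in\{0,1\}$ for every $u$. So locality implies compatibility. Conversely, let $F$ be compatible. If $d$ is not identically zero, then Definition 2, applied to $(i_1,i_2)$ and to $(i_2,i_1)$, makes both terms of $d$ constant. □

## 4 The Characterization for Decomposable DAGs

We can now prove the main theorem of [14]. Let $A$ consist of the pivotal variables of $F$ and their ancestors, and let $S$ be the total number of entries in the CPTs.

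**Theorem 1 (Pennock and Xia [14])** *For a decomposable DAG $G$, the structure-preserving securities are exactly the securities compatible with $G$. After any trade of such a security $F$, CPTs for the new prices can be computed from the old ones in polynomial time, and the CPTs of variables outside $A$ stay the same.*

**Proof:** Suppose $F$ is structure preserving. As in [14], buy $b$ shares at uniform prices. By (1), $e^F$ is then a positive constant times a product of CPTs, none of which can vanish anywhere. By Lemma 1, $e^F$ is local and $F$ is compatible.

Conversely, let $F$ be compatible, let $\Pr=p_1\cdots p_n$, and let $\Delta\in\mathbb R$. Put $h_n=e^{\Delta F}$, and for $k=n,\ldots,1$ define

$$h_{k-1}(x)=\sum_{i\in\Omega_k}p_k(x^{k\leftarrow i})\,h_k(x^{k\leftarrow i}),\qquad r_k=\frac{h_k}{h_{k-1}}. \tag{3}$$

Each step averages out the last remaining variable, so $h_k$ and $r_k$ are positive and depend only on $\{X_1,\ldots,X_k\}$. In particular, $h_0$ is a constant.

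We claim that *each $h_k$ is local and each $r_k$ depends only on $\mathbf{Fa}(X_k)$.* By Lemma 1, $h_n$ is local. If $h_k$ is local, then

$$\frac1{r_k(x)}=\sum_{i}p_k(x^{k\leftarrow i})\,\frac{h_k(x^{k\leftarrow i})}{h_k(x)}$$

depends only on $N_k$, and therefore, by (2), only on $\mathbf{Fa}(X_k)$. Hence $h_{k-1}=h_k/r_k$ is local by Lemma 1, and the claim follows by induction.

By the claim, $p_kr_k$ depends only on $\mathbf{Fa}(X_k)$, and by (3) it sums to $1$ over the values of $X_k$. It is thus a CPT. The product of these CPTs telescopes:

$$\prod_{k=1}^n p_k(x)\,r_k(x)=\frac{\Pr(x)\,e^{\Delta F(x)}}{h_0}.$$

The left side is a distribution, so $h_0=Z$ and the product is $\overline{\Pr}$. Therefore $F$ is structure preserving.

*Unchanged tables.* The function $h_n$ depends only on $A$, and this property passes from $h_k$ to $h_{k-1}$. Indeed, if $X_k\in A$, then $p_k$ also depends only on $A$. If $X_k\notin A$, then (3) gives $h_{k-1}=h_k$. In the second case $r_k=1$, so the CPT of $X_k$ is unchanged.

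*Running time.* By the claim, $r_k$ can be stored in a table of the same shape as $p_k$. Since $h_k=e^{\Delta F}/(r_{k+1}\cdots r_n)$, Algorithm 1 fills in these tables according to (3).

> **Algorithm 1:** Rescale
>
> **Input:** CPTs $p_1,\ldots,p_n$, a compatible security $F$, and $\Delta$.
> **Output:** The new CPTs $p_1r_1,\ldots,p_nr_n$.
>
> **For** $k=n$ **down to** $1$, and for each valuation $v$ of the parents of $X_k$:
> 1. Extend $v$ arbitrarily to an outcome $x$.
> 2. For each $i\in\Omega_k$, set $a_i=e^{\Delta F(x^{k\leftarrow i})}\big/\prod_{j>k}r_j(x^{k\leftarrow i})$.
> 3. Set $a=\sum_i p_k(i,v)\,a_i$, and store $r_k(i,v)=a_i/a$ for each $i$.

The algorithm makes $S$ evaluations of $F$ and $O(nS)$ table lookups and arithmetic operations.[^1] □

[^1]: The bit complexity is polynomial as well. Suppose $e^\Delta$ and the CPT entries are given as rationals, and let $D$ be the product of their denominators. By (3), $D^{n-k+1}h_k$ is integer-valued and $0<h_k\le\max(1,e^\Delta)$. So the values of all $h_k$ and $r_k$, in lowest terms, have polynomial length.

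Decomposability entered the proof once, through (2). No CPT entry was used as a divisor, which is why zero probabilities need no separate treatment.

The last value of $a$ in Algorithm 1 is $h_0=Z=1+(e^\Delta-1)\Pr(F)$, where $\Pr(F)$ is the current price of $F$. This gives the following.

**Corollary 1** *For a decomposable DAG, the price of a structure-preserving security and the cost of trading it can be computed in polynomial time.*

Every clique lies in the family of its last member. Lemma 1 and Theorem 1 therefore also recover Corollary 3 of [14], which covers both kinds of tournament bets in [6].

**Corollary 2** *In a decomposable DAG, every security that depends only on a clique is structure preserving.*

**Example 1** Let $G$ be $X_2\leftarrow X_1\to X_3$, with all domains equal to $\{1,2\}$. Let $F$ pay when $X_1=X_2=1$, or when $X_1=2$ and $X_3=1$. This security is compatible, although its pivotal variables do not form a clique. Start from uniform prices and take $e^\Delta=3$. The step $k=3$ changes the row $X_1=2$ of the CPT of $X_3$ to $(3/4,1/4)$. The step $k=2$ does the same to the row $X_1=1$ of the CPT of $X_2$. Then $h_1=h_0=2$, so nothing else changes, and the trade costs $b\log2$.

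## 5 Arbitrary Network Structures

Pennock and Xia also showed that a DAG must be decomposable if all securities $[X_k=i]$ are structure preserving for it [14, Theorem 3]. In this section we prove a version for a single security, which completes the characterization for every DAG. Let $G_A$ be the subgraph of $G$ induced by $A$.

**Theorem 2** *A security $F$ is structure preserving for a DAG $G$ if and only if $G_A$ is decomposable and $F$, as a function of the variables in $A$, is compatible with $G_A$.*

**Proof:** The set $A$ contains the parents of its members. So the $G$-compatible distributions are the products $\Pr_A\cdot\prod_{X_k\notin A}p_k$, where the marginal $\Pr_A$ is $G_A$-compatible and the $p_k$ are CPTs. A trade applies (1) to $\Pr_A$ and leaves the other factors alone. We may therefore assume $G=G_A$. By Theorem 1, it remains to show that $G$ is decomposable whenever $F$ is structure preserving.

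Suppose instead that $X_s$ and $X_t$, with $s<t$, are nonadjacent parents of $X_c$. Let $P$ be a shortest directed path, possibly of length zero, from $X_c$ to a pivotal variable. Only the last variable of $P$ is pivotal. Hence there are outcomes $y$ and $z$ that differ exactly on $P$, with $F(y)=0$ and $F(z)=1$.

For $B\subseteq\Omega_s\times\Omega_t$, define a $G$-compatible distribution as follows.[^2]

- $X_s$ and $X_t$ are independent and uniform.
- $X_c$ equals $z_c$ if $(X_s,X_t)\in B$, and $y_c$ otherwise.
- Each later variable of $P$ agrees with $z$ if its predecessor on $P$ does, and with $y$ otherwise.
- All remaining variables agree with $y$.

After a purchase of $b$ shares, the distribution of $(X_s,X_t)$ is proportional to a positive matrix $M_B$, whose $(i,j)$ entry is the value of $e^F$ at the outcome determined by $X_s=i$ and $X_t=j$. The new prices are $G$-compatible and the parents of $X_t$ are constant, so $X_s$ and $X_t$ are still independent. Thus $M_B$ has rank one for every $B$.

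However, $M_\emptyset$ and $M_{\{(y_s,y_t)\}}$ differ in exactly one entry. This is impossible, because in a positive rank-one matrix with at least two rows and two columns, each entry is determined by the others. □

[^2]: Restricting Definition 1 to positive distributions would not change the notion. Every $G$-compatible distribution is a limit of positive ones, the update (1) is continuous, and the $G$-compatible distributions form a compact set, being a continuous image of a product of simplices.

## 6 Future Work

Algorithm 1 visits every table entry, even when a trade changes only a few rows, as in Example 1. Can a sequence of compatible trades be processed faster by postponing some of the rescaling? It would also be useful to know how the error grows when the algorithm is run on a security that violates Definition 2 only on outcomes of small total price.
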